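# Average Case Analysis of Conjunctive Learning Algorithms by Substitution of Means

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of Sarrett and Pazzani's formula for the expected accuracy of the Wholist algorithm. When its probabilities are replaced by the bits of the examples, the product in their formula becomes an identity that holds for each individual sample. No bit occurs in this identity twice, so taking its expectation merely replaces each bit by its mean.

The same step proves their formulas for the explanation-based algorithm EBL-FIRST-TM and the integrated algorithm IOSC-TM. One classical lemma, proved here in three sentences, takes the place of their four lemmas.

KEYWORDS: Average Case Analysis, Conjunctive Concepts, Explanation-based Learning, Read-once Expressions

## 1 Introduction

In this paper, we reprove the exact learning curves found by Sarrett and Pazzani [1]. Their Theorem 1 gives the expected accuracy of Wholist after $N$ training examples. Their Theorems 2 and 3 extend it to two algorithms that also learn a domain theory. We prove all three, with the same numbering and in the same generality.

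The paper has two aims:

1. Obtain the Wholist formula from a single identity, without calculating the probability that any feature survives or causes an error.
2. Obtain the two extensions with no further probabilistic reasoning.

Section 2 sets out the framework and the lemma, and Section 3 proves the theorems. Section 4 compares the algorithms, and Section 5 compares the proof with earlier work.

## 2 An Overview of the Approach

### 2.1 Framework for Learning

Examples and hypotheses are 0–1 vectors indexed by a finite set of features. Vectors are multiplied and compared coordinatewise. A hypothesis $h$ stands for the conjunction of the features $j$ with $h_j=1$, so it *accepts* an example $x$ if $h\le x$ and *rejects* it otherwise.

The target concept is a conjunction, and $I$ is the set of features irrelevant to it. As in the theorems of [1], *expected accuracy* means the probability that the learned hypothesis accepts a fresh positive example $t$ of the target.

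Such an example has $t_j=1$ outside $I$. For bits $a$ and $b$, the indicator of $a\le b$ is $1-a(1-b)$. Hence

$$\mathbf 1[h\text{ accepts }t]=\prod_{j\in I}\bigl(1-h_j(1-t_j)\bigr).\tag{1}$$

Throughout, empty products and $0^0$ equal 1.

### 2.2 Substitution of Means

An expression built from constants and random bits by subtraction and multiplication is *read-once* if no bit occurs in it twice. The following rule is classical (see Section 5).

**Lemma 1** *The expectation of a read-once expression in independent bits is obtained by replacing each bit by its mean.*

**Proof:** The two operands $U,V$ of any operation share no bit, so they are independent. Thus $E[U-V]=E[U]-E[V]$ and $E[UV]=E[U]E[V]$. Induct on the expression. □

### 2.3 Assumptions

We use the sampling model of [1]:

- The $N\ge0$ labeled training examples are independent draws from a fixed distribution, and the test example is independent of them.
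- Within a positive example of a concept, whether used for training or testing, the features appear independently, with probabilities that depend only on the feature and the concept.

Once the labels are fixed, therefore, all bits of the positive training examples and of the test example are independent. The feature probabilities are arbitrary numbers in $[0,1]$.

## 3 The Algorithms

### 3.1 Wholist

Wholist [2] starts from the conjunction of all features. When it rejects a positive example, it deletes the features which that example lacks. Like the two later algorithms, it ignores negative examples.

```
h := (1,...,1)
for each positive example x:
    if h rejects x then h := h·x
```

### 3.2 Wholist Model

We use the following notation:

- Let $s$ be the probability that a training example is positive ($\Pr(S)$ in [1]).
- Let $p_j$ be the probability that feature $j$ appears in a positive example ($\Pr(f_j)$ in [1]).

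**Theorem 1** *Trained on $N$ examples, Wholist has expected accuracy*

$$\sum_{i=0}^N\binom Ni s^i(1-s)^{N-i}\prod_{j\in I}\bigl(1-p_j^{\,i}(1-p_j)\bigr).$$

**Proof:** Fix the labels, and let $x_1,\dots,x_i$ be the positive training examples. Each one multiplies $h$, since $h=hx$ already holds when $h$ accepts $x$. So $h=x_1\cdots x_i$, and (1) reads

$$\mathbf 1[h\text{ accepts }t]=\prod_{j\in I}\bigl(1-x_{1j}\cdots x_{ij}\,(1-t_j)\bigr).$$

This is read-once, so by Lemma 1 its expectation is $\prod_{j\in I}(1-p_j^{\,i}(1-p_j))$. Now average over $i$, which is binomial with parameters $N$ and $s$. □

### 3.3 EBL-FIRST-TM

#### 3.3.1 Performance and Foundational Examples

The target is now called the *performance concept* and has index $0$. It is explained by a domain theory made of *foundational concepts* $1,\dots,L$, where $L\ge1$. Each training example is labeled either as a positive example of one of these $L+1$ concepts or as negative. For $0\le m\le L$:

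- Let $s_m$ be the probability of label $m$, so that $s_0+\dots+s_L\le1$.
- Let $p_{mj}$ be the probability that feature $j$ appears in a positive example of concept $m$.
- Let $i_m$ be the number of training examples labeled $m$, and let $x_{mkj}$ be bit $j$ of the $k$th of them.
- Let $h_m$ be the hypothesis Wholist forms from these examples. As before, $h_{mj}=\prod_{k=1}^{i_m}x_{mkj}$.

Our index $0$ is written "$1,L+1$" in [1]. The counts $\mathbf i=(i_0,\dots,i_L)$ have the multinomial distribution

$$M(\mathbf i)=\frac{N!}{i_0!\cdots i_L!\,r!}\;s_0^{i_0}\cdots s_L^{i_L}\,(1-s_0-\dots-s_L)^r,\qquad r=N-i_0-\dots-i_L .$$

Sums over $\mathbf i$ run over all nonnegative counts with $r\ge0$. The weight in [1] is defined to be this probability. Footnote 4 of [1] prints it without the factor for the $r$ negative examples, which is needed when $s_0+\dots+s_L<1$.

#### 3.3.2 EBL-FIRST-TM Algorithm

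In [1], the domain theory explains the performance examples and not the foundational ones. An explanation yields the conjunction $e$ of $h_1,\dots,h_L$, which requires a feature whenever at least one of them does:

$$e_j=1-\prod_{m=1}^L(1-h_{mj}).$$

The algorithm keeps a hypothesis $g$ for the performance concept, and it is the accuracy of $g$ that is measured.

```
g, e, h_1, ..., h_L := (1,...,1)
for each positive example x, with label m:
    if m = 0 and g rejects x   then g := e
    if m > 0 and h_m rejects x then { h_m := h_m·x; recompute e; g := e }
```

#### 3.3.3 EBL-FIRST-TM Model

**Theorem 2** *Trained on $N$ examples, EBL-FIRST-TM has expected accuracy*

$$\sum_{\mathbf i}M(\mathbf i)\prod_{j\in I}\Bigl(1-\Bigl[1-\prod_{m=1}^L\bigl(1-p_{mj}^{\,i_m}\bigr)\Bigr](1-p_{0j})\Bigr).$$

**Proof:** We have $g=e$ at the start and after every update. With the labels fixed, (1) therefore reads

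$$\mathbf 1[g\text{ accepts }t]=\prod_{j\in I}\Bigl(1-\Bigl[1-\prod_{m=1}^L\Bigl(1-\prod_{k=1}^{i_m}x_{mkj}\Bigr)\Bigr](1-t_j)\Bigr).$$

This is read-once. Apply Lemma 1 and average over $\mathbf i$. □

### 3.4 IOSC-TM

#### 3.4.1 IOSC-TM Algorithm

The integrated algorithm deletes a feature from $g$ if a performance example lacks it or if the domain theory no longer requires it.

```
g, e, h_1, ..., h_L := (1,...,1)
for each positive example x, with label m:
    if m = 0 and g rejects x   then g := g·x·e
    if m > 0 and h_m rejects x then { h_m := h_m·x; recompute e; g := g·e }
```

#### 3.4.2 IOSC-TM Results

**Theorem 3** *Trained on $N$ examples, IOSC-TM has expected accuracy*

$$\sum_{\mathbf i}M(\mathbf i)\prod_{j\in I}\Bigl(1-p_{0j}^{\,i_0}\Bigl[1-\prod_{m=1}^L\bigl(1-p_{mj}^{\,i_m}\bigr)\Bigr](1-p_{0j})\Bigr).$$

**Proof:** The equation $g=h_0e$ holds at the start, and every step preserves it. A performance example $x$ leaves the hypothesis $gxe$ if rejected and $g=gx$ if accepted, and both equal $(h_0x)e$. A foundational update replaces $e$ by some $e'\le e$ and leaves $ge'=h_0ee'=h_0e'$. With the labels fixed, (1) therefore reads

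$$\mathbf 1[g\text{ accepts }t]=\prod_{j\in I}\Bigl(1-\Bigl(\prod_{k=1}^{i_0}x_{0kj}\Bigr)\Bigl[1-\prod_{m=1}^L\Bigl(1-\prod_{k=1}^{i_m}x_{mkj}\Bigr)\Bigr](1-t_j)\Bigr).$$

This is read-once. Apply Lemma 1 and average over $\mathbf i$. □

## 4 Using the Identities to Compare Algorithms

Sarrett and Pazzani note, as an algebraic consequence of their formulas, that IOSC-TM is on average at least as accurate as the other two algorithms. In the present form this needs no calculation. The three hypotheses are $h_0$, $e$ and $h_0e$, and the last lies below each of the others. So IOSC-TM accepts every positive test example that either of the others accepts. This holds for every training sequence, with or without independence.

## 5 Previous Work

The three theorems and their first proofs are due to Sarrett and Pazzani [1]. Conference and journal accounts of their model followed [3],[4]; our step-by-step comparison is with the text of [1] only. Their proof is elementary and rests on the same independence assumptions as ours. The present proof is simpler in three respects:

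- **It needs no intermediate probabilities.** Lemmas 1, 3 and 4 of [1] calculate, once for each algorithm, the probability that a feature remains in the hypothesis. This is then converted to the probability that the feature causes an error, and then to the probability that no feature does. We pass directly from the indicator of success to its expectation.
- **It needs no analysis of what causes an error.** Lemma 2 of [1] characterizes the features responsible for a misclassification, through two implications and a case split. We only write the definition of acceptance as the product (1).
- **It uses independence in one way.** The calculation in [1] appeals to independence between successive examples, between hypothesis and test example, between errors on different features, between foundational hypotheses, and between the empirical and analytical hypotheses. The last four concern quantities computed by the algorithm. Here all five are replaced by seeing that no input bit is written twice.

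The only step we add is the check that the error-driven updates of IOSC-TM maintain $g=h_0e$, a description which [1] uses without proof.

Neither of our ingredients is new. Substituting probabilities into a Boolean polynomial is the standard way to compute the reliability of a system of independent components [5], and the output probability of a circuit [6]. The description of Wholist's hypothesis as the AND of the positive examples is familiar from Valiant's algorithm [7]. Veness and Hutter [8] use the multiplicative update and a similar product over features, although they average over hypotheses with the data fixed. Our contribution is the observation that, for all three algorithms, training followed by testing is a single read-once expression in the data.

Several other analyses address neighboring questions. Hirschberg, Pazzani and Ali [9] give average case models for $k$-CNF and $k$-DNF. Reischuk and Zeugmann [10] bound Wholist's expected mind changes, prediction errors and total learning time. Rivin [11] studies a batch learner through $\prod_j(1-p_j^{\,i})$, the probability that $i$ examples identify the concept exactly.

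## 6 Conclusions

For each of the three algorithms, the product in Sarrett and Pazzani's formula is the algorithm's own acceptance test, evaluated at the mean examples. The substitution is exact because the test can be written with each bit occurring once. Averaging over the numbers of examples of each concept then gives their theorems in full.
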